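\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\Sxy{\Sigma^2_{xy}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[A short proof of the sparse Positivstellensatz]{A short proof of
Lasserre's Positivstellensatz for uncoupled variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Lasserre proved that the representation theorems of Schm\"udgen, Putinar and
Krivine can be made to respect the absence of coupling between two groups of
variables $X$ and $Z$ that interact only through a third group $Y$. We derive
all three of his representations from one observation: near each value of $Y$,
moving a constant from one summand of $f$ to the other makes both positive, and
these constants can be averaged. The argument needs no moments or duality. It
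also avoids the penalization of the constraints and the analysis of a partial
minimum on which the proof of Grimm, Netzer and Schweighofer rests. One further
identity gives Lasserre's representation on a cartesian product.
\end{abstract}

\maketitle

\section{Introduction}

The theorems of Schm\"udgen \cite{schmudgen}, Putinar \cite{putinar} and Krivine
\cite{krivine} provide algebraic certificates for the positivity of a polynomial
$f$ on a compact basic semi-algebraic set. In polynomial optimization the cost of
finding a certificate grows quickly with the number of variables in each of its
terms. One therefore wants certificates in which two variables occur together
only if they already do so in the data; see Waki et al.\ \cite{waki}.

Such certificates were obtained by Lasserre \cite{largescale,lasserre}. In
\cite{lasserre} he treats $f\in\R[X,Y]+\R[Y,Z]$ for all three kinds of
certificate, and gives a further representation when the set is a cartesian
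product. His proof extracts a limit from a hierarchy of relaxations, solves two
moment problems, glues the resulting measures by disintegration, and concludes by
conic duality. It assumes a nonempty interior, a hypothesis that Kojima and
Muramatsu \cite{kojima} removed for quadratic modules. Kuhlmann and Putinar
\cite{kuhlmann} extended the approach by measures to fibre products of varieties.

The simplest earlier proof that we know is due to Grimm, Netzer and Schweighofer
\cite{gns}. It is written for quadratic modules and has two stages. First, a
penalty term $(1-\lambda g)^{2k}g$ is subtracted from $f$ for each constraint $g$,
and the result is shown to be positive on a whole cube for suitable $\lambda$ and
$k$. Second, the $(X,Y)$-part of this new polynomial is minimized over $X$ in the
cube. The minimum is shown to be continuous in $Y$, and a polynomial approximation
of it is moved from one summand to the other. The first stage is needed because a
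partial minimum over the original set can be discontinuous. This scheme also
underlies the degree bounds in \cite{korda}.

\vspace{0.2cm}
\noindent
{\bf Contribution.}
Given finite families $\{g_j\}\subset\R[X,Y]$ and $\{h_k\}\subset\R[Y,Z]$, put
\begin{align}
\label{kxy}
\K_{xy}&=\{(x,y)\in\R^{n+m}:\ g_j(x,y)\geq0\ \text{for all }j\},\\
\label{kyz}
\K_{yz}&=\{(y,z)\in\R^{m+p}:\ h_k(y,z)\geq0\ \text{for all }k\},\\
\label{setk}
\K&=\{(x,y,z)\in\R^{n+m+p}:\ (x,y)\in\K_{xy},\ (y,z)\in\K_{yz}\}.
\end{align}
Suppose that $\K_{xy}$ and $\K_{yz}$ are compact, and that $f=u+v$ is positive on
$\K$, where $u\in\R[X,Y]$ and $v\in\R[Y,Z]$.

$\bullet$ We replace both stages of \cite{gns} by one covering argument, which
produces $q\in\R[Y]$ with
\begin{equation}
\label{split}
u-q>0\ \text{ on }\K_{xy},\qquad v+q>0\ \text{ on }\K_{yz}.
\end{equation}
The argument works on the given sets and never uses the polynomials that define
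them. The three representations of \cite[Theorem 2.1]{lasserre} follow at once,
with no assumption on the interior of $\K$.

$\bullet$ The cartesian product case \cite[Theorem 2.2]{lasserre} is not treated
in \cite{gns}. We obtain it from (\ref{split}) by completing a square.

\vspace{0.2cm}
The idea of transferring a polynomial in $Y$, found by the Weierstrass theorem,
comes from \cite{gns}. The existence of a splitting such as (\ref{split}) is also
known: Weisser, Lasserre and Toh \cite[proof of Theorem 1]{weisser} deduce it
\emph{from} the sparse form of Putinar's theorem, and use it to get the sparse form
of Krivine's. Averaging local constants is the classical way to insert a
continuous function between two semicontinuous ones (see Dowker \cite{dowker} and
Michael \cite{michael}), and Bliman \cite{bliman} passes from pointwise to
polynomial solutions of strict matrix inequalities in a similar spirit. Our
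contribution is to prove (\ref{split}) directly in this way, and to give an
elementary reduction for cartesian products.

Section \ref{main} contains the statements and Section \ref{proofs} the proofs.

\section{Main result}
\label{main}

Write $X=(X_1,\ldots,X_n)$, $Y=(Y_1,\ldots,Y_m)$, $Z=(Z_1,\ldots,Z_p)$, and let
$\Vert\cdot\Vert$ be the euclidean norm. The sums of squares in $\R[X,Y]$ form the
cone $\Sxy$.

Let $g=\{g_j\}$ be a finite family in a given polynomial ring. Its
\emph{preordering}, \emph{quadratic module} and \emph{cone} are
\begin{gather*}
P(g)=\Big\{\sum_{J}\sigma_J\prod_{j\in J}g_j\Big\},\qquad
Q(g)=\Big\{\sigma_0+\sum_j\sigma_jg_j\Big\},\\
C(g,1-g)=\Big\{\sum_{\alpha,\beta}c_{\alpha\beta}
\prod_j g_j^{\alpha_j}(1-g_j)^{\beta_j}\Big\}.
\end{gather*}
Here $J$ runs over the subsets of the index set, the $\sigma$'s are sums of squares
\emph{in that ring}, and the $c_{\alpha\beta}$ are nonnegative reals, almost all
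zero. Thus in the next theorem the sets built from $g$ lie in $\R[X,Y]$, and those
built from $h$ lie in $\R[Y,Z]$.

\begin{thm}[Lasserre]
\label{thmain}
Let $\K_{xy}$, $\K_{yz}$ and $\K$ be given by (\ref{kxy})--(\ref{setk}), with
$\K_{xy}$ and $\K_{yz}$ compact. Let $f\in\R[X,Y]+\R[Y,Z]$ be positive on $\K$.

{\rm (a)} We have $f\in P(g)+P(h)$.

{\rm (b)} In {\rm (a)}, $P(g)$ can be replaced by $Q(g)$ if
$N-\Vert(X,Y)\Vert^2\in Q(g)$ for some $N\in\R$. Independently, $P(h)$ can be
replaced by $Q(h)$ if $N-\Vert(Y,Z)\Vert^2\in Q(h)$ for some $N\in\R$.

{\rm (c)} Suppose that all $g_j\leq1$ on $\K_{xy}$ and all $h_k\leq1$ on $\K_{yz}$,
and that $\{1,g_j\}$ and $\{1,h_k\}$ generate the algebras $\R[X,Y]$ and $\R[Y,Z]$
respectively. Then $f\in C(g,1-g)+C(h,1-h)$.
\end{thm}

This is proved in \S\ref{proofmain}. For the second result, the $g_j$ belong to
$\R[X]$ and define
\begin{equation}
\label{kx}
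\K_x=\{x\in\R^n:\ g_j(x)\geq0\ \text{for all }j\}.
\end{equation}
Accordingly, $P(g)$ and $Q(g)$ are now formed in $\R[X]$.

\begin{thm}[Lasserre]
\label{thprod}
Let the sets $\K_x$ in (\ref{kx}) and $\K_{yz}$ in (\ref{kyz}) be compact, and let
$f\in\R[X,Y]+\R[Y,Z]$ be positive on $\K_x\times\K_{yz}$.

{\rm (a)} We have $f\in\Sxy+P(g)+P(h)$.

{\rm (b)} In {\rm (a)}, $P(g)$ can be replaced by $Q(g)$ if
$N-\Vert X\Vert^2\in Q(g)$ for some $N\in\R$. Independently, $P(h)$ can be replaced
by $Q(h)$ if $N-\Vert(Y,Z)\Vert^2\in Q(h)$ for some $N\in\R$.
\end{thm}

This is proved in \S\ref{proofprod}. Both theorems are stated in \cite{lasserre}
with the extra hypothesis of a nonempty interior.

\section{Proofs}
\label{proofs}

\subsection{Notation and classical results}
\label{classical}

We use the Weierstrass theorem: a continuous real function on a compact subset of
$\R^d$ is a uniform limit of polynomials. We also use the three classical
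representation theorems. Let $g=\{g_j\}$ be a finite family in
$\R[T]=\R[T_1,\ldots,T_d]$ such that $S=\{t\in\R^d: g_j(t)\geq0\text{ for all }j\}$
is compact, and let $F\in\R[T]$ be positive on $S$.

\begin{itemize}
\item[(S)] $F\in P(g)$ (Schm\"udgen \cite{schmudgen}).
\item[(P)] If $N-\Vert T\Vert^2\in Q(g)$ for some $N\in\R$, then $F\in Q(g)$
(Putinar \cite{putinar}).
\item[(K)] If all $g_j\leq1$ on $S$ and $\{1,g_j\}$ generates the algebra $\R[T]$,
then $F\in C(g,1-g)$ (Krivine \cite{krivine}; see also Vasilescu
\cite{vasilescu}).
\end{itemize}

These theorems say nothing about coupling. They are the case $m=p=0$ of Theorem
\ref{thmain}, so every proof of that theorem must quote or reprove them. We quote
them, as \cite{lasserre} does. (The proof of part (b) in \cite{gns} quotes (P) only
for a ball, and recovers the general case through its penalty terms.)

\subsection{Proof of Theorem \ref{thmain}}
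\label{proofmain}

\begin{lem}
\label{lemsplit}
Let $A\subset\R^{n+m}$ and $B\subset\R^{m+p}$ be compact. Let $u:A\to\R$ and
$v:B\to\R$ be continuous, with $u(x,y)+v(y,z)>0$ whenever $(x,y)\in A$ and
$(y,z)\in B$. Then there is $q\in\R[Y]$ such that $u-q>0$ on $A$ and $v+q>0$ on $B$.
\end{lem}

\begin{proof}
Call a real number $c$ \emph{admissible at} $y\in\R^m$ if
\[
\max_{z:\,(y,z)\in B}\big(-v(y,z)\big)\ <\ c\ <\ \min_{x:\,(x,y)\in A}u(x,y),
\]
where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. By hypothesis, the
numbers admissible at a given $y$ form a nonempty interval. The points $y$ at which
a given $c$ is admissible form an open set $U_c$, because its complement is the
union of the projections to $\R^m$ of the compact sets $A\cap\{u\leq c\}$ and
$B\cap\{v\leq-c\}$.

Let $D\subset\R^m$ be a closed ball containing the projections of $A$ and $B$, and
cover it by finitely many sets $U_{c_1},\ldots,U_{c_r}$. The continuous function
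$\rho_i(y)=\min\{1,\operatorname{dist}(y,\R^m\setminus U_{c_i})\}$ is positive on
$U_{c_i}$ and zero elsewhere. So
\[
\varphi=\frac{c_1\rho_1+\cdots+c_r\rho_r}{\rho_1+\cdots+\rho_r}
\]
is continuous on $D$. Each value $\varphi(y)$ is an average of numbers admissible
at $y$, and so is itself admissible at $y$. That is, $u-\varphi>0$ on $A$ and
$v+\varphi>0$ on $B$. As $A$ and $B$ are compact, both inequalities persist when
$\varphi$ is replaced by a polynomial $q$ close enough to it on $D$.
\end{proof}

Now write $f=u+v$ with $u\in\R[X,Y]$ and $v\in\R[Y,Z]$. The lemma, with $A=\K_{xy}$
and $B=\K_{yz}$, gives
\[
f=(u-q)+(v+q),
\]
where $u-q\in\R[X,Y]$ is positive on $\K_{xy}$ and $v+q\in\R[Y,Z]$ is positive on
$\K_{yz}$. Treat each summand in its own ring. Applying (S) to both gives (a).
Applying (P) instead, to either or both, gives (b). Applying (K) to both gives (c).
\qed

\begin{rem}
The two bounds that define admissibility need not be continuous in $y$. For
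example, take $u=X$ on $A=\{(x,y)\in[0,1]\times[-1,1]:y(1-x)\geq0\}$. The minimum
over $x$ is $1$ for $-1\leq y<0$ and $0$ for $0\leq y\leq1$. Such jumps are why
\cite{gns} first passes to a cube. They do not affect the proof above, which
approximates neither bound.
\end{rem}

\begin{rem}
The induction of \cite[Lemma 3]{gns} extends the result to more blocks. Let
$I_1,\ldots,I_r$ be sets of variables with the running intersection property: for
each $l\geq2$, the set $I_l\cap(I_1\cup\cdots\cup I_{l-1})$ lies in some $I_k$ with
$k<l$. Let $\K_l\subset\R^{I_l}$ be compact and $f_l\in\R[I_l]$. Suppose that
$f=\sum_lf_l$ is positive at every point that projects into all the $\K_l$. For
$r\geq2$, apply Lemma \ref{lemsplit} with $B=\K_r$, $v=f_r$ and $u=f-f_r$, taking
for $A$ the compact set in $\R^{I_1\cup\cdots\cup I_{r-1}}$ cut out by
$\K_1,\ldots,\K_{r-1}$. Then $q\in\R[I_k]$ for some $k<r$, so $-q$ can be absorbed
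into $f_k$. By induction, $f=\sum_lF_l$ with $F_l\in\R[I_l]$ positive on $\K_l$.
\end{rem}

\subsection{Proof of Theorem \ref{thprod}}
\label{proofprod}

Choose $R>0$ such that $\Vert x\Vert^2\leq R$ on $\K_x$ and $\Vert y\Vert^2\leq R$ on
$\K_{yz}$, and let $D=\{y\in\R^m:\Vert y\Vert^2\leq R\}$.

\emph{Step (i): splitting.} Lemma \ref{lemsplit}, with $A=\K_x\times D$ and
$B=\K_{yz}$, gives $f=F+G$, where $F\in\R[X,Y]$ is positive on $\K_x\times D$ and
$G\in\R[Y,Z]$ is positive on $\K_{yz}$. Fix $\varepsilon>0$ with $F>2\varepsilon$ on
$\K_x\times D$.

Let $\gamma_1,\ldots,\gamma_s$ be the $g_j$ together with $R-\Vert X\Vert^2$ and
$R-\Vert Y\Vert^2$. These polynomials define $\K_x\times D$, and the last two add up
to $2R-\Vert(X,Y)\Vert^2$. Hence (P) gives
\begin{equation}
\label{dense}
F-2\varepsilon=\sigma_0+\sum_{l=1}^s\sigma_l\gamma_l,\qquad
\sigma_0,\ldots,\sigma_s\in\Sxy.
\end{equation}

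\emph{Step (ii): completing the square.} We claim that for each $l\geq1$ there are
$\alpha_l\in\R[X]$ and $\beta_l\in\R[Y]$ such that
\begin{equation}
\label{claim}
\sigma_l\gamma_l+\alpha_l+\beta_l\in\Sxy,\qquad
\alpha_l<\varepsilon/s\ \text{ on }\K_x,\qquad
\beta_l<\varepsilon/s\ \text{ on }D.
\end{equation}
Suppose that $\gamma_l\in\R[X]$, so that $\gamma_l\geq0$ on $\K_x$. The remaining
case, $\gamma_l=R-\Vert Y\Vert^2$, is the same with $(X,\K_x)$ and $(Y,D)$
exchanged.

Expand $\sigma_l=2\sum_ia_ib_i$ with $a_i\in\R[X]$ and $b_i\in\R[Y]$. After dividing
the $b_i$ and multiplying the $a_i$ by a large constant, we have
$\beta_l:=\sum_ib_i^2<\varepsilon/s$ on $D$. Next choose $t\in\R[X]$ so close to
$\sqrt{\gamma_l}$ on $\K_x$ that, with $e=\gamma_l-t^2$, we have
$\alpha_l:=e^2\sum_ia_i^2<\varepsilon/s$ on $\K_x$. Then
\[
\sigma_l\gamma_l+\alpha_l+\beta_l=\sigma_l\,t^2+\sum_i(ea_i+b_i)^2,
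\]
which proves (\ref{claim}).

\emph{Step (iii): conclusion.} Put $a=\varepsilon-\sum_l\alpha_l$ and
$b=\varepsilon-\sum_l\beta_l$. By (\ref{dense}) and (\ref{claim}), $a$ is positive on
$\K_x$, $b$ is positive on $D$, and $F-a-b\in\Sxy$. In the decomposition
\[
f=(F-a-b)+a+(b+G),
\]
the second term lies in $\R[X]$ and is positive on $\K_x$, and the third lies in
$\R[Y,Z]$ and is positive on $\K_{yz}$. Applying (S) to these two terms gives (a).
Applying (P) instead, to either or both, gives (b).
\qed

\end{document}
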